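# A Short Proof of the Calibration-Aware Error Bound for Online Label Shift Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the error bound of Jeong et al. [2026] for adapting a classifier to an unlabeled stream under label shift. Their algorithm estimates the target label proportions by Soft-Bayes and passes the estimates to a weighted gradient method. The original proof goes through two regret bounds and three kinds of auxiliary minimizers. We instead compare each stage directly with its true target. One potential inequality controls the weights, and one perturbed contraction controls the model parameters. The only results used without proof, beyond elementary facts, are the Azuma–Hoeffding and bounded-differences inequalities. We obtain the full bound, remove a factor $\log T$ that appears in the original derivation, and need no condition on the batch size or the bin masses.

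## 1 INTRODUCTION

A classifier is often deployed on a population whose class frequencies differ from those it saw in training. Under *label shift*, nothing else changes: the law of the features within each class is the same in both populations. The test risk is then a training risk reweighted by $w_y^*=P_{\rm te}(y)/P_{\rm tr}(y)$, so adaptation amounts to learning $w^*$ and optimizing with it.

For a fixed test sample, Saerens et al. [2002] estimate these weights by maximum likelihood from the outputs of a probabilistic classifier $f$. Garg et al. [2020] bound the error of this estimator through the calibration error of $f$ and the least eigenvalue of its second-moment matrix. Their argument splits the error at the maximizer of the miscalibrated population likelihood.

Jeong et al. [2026] treat streaming data. Their main result, Theorem 5.5, bounds the time-averaged squared error of the adapted parameters. For the weights, they combine the Soft-Bayes regret bound [Orseau et al., 2017] with an online-to-batch conversion and the split of Garg et al. For the parameters, they show that the empirical minimizer is Lipschitz in the weights, bound its path length, and apply the dynamic regret theorem of Mokhtari et al. [2016]. A matrix Chernoff bound supplies strong convexity. We know of no other proof of their theorem.

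Two older lines of work suggest a more direct route. First, apart from a mixing step, Soft-Bayes is the recursion of Newton [2002] for mixing distributions. Martin and Ghosh [2008] and Tokdar et al. [2009] prove consistency of that recursion using the Kullback–Leibler divergence as a potential. The martingale argument of Tokdar et al. is the closest precedent for our first step. It assumes a correct model, square-summable step sizes, and bounded second moments for ratios of the components. None of these is available here. Second, gradient descent with estimated coefficients can be analyzed as a perturbed contraction [Schmidt et al., 2011, Proposition 3; Ahmadi and Shanbhag, 2014, Proposition 2]. Our second step applies this idea.

## 2 CONTRIBUTIONS

We give a self-contained proof of Theorem 5.5 of Jeong et al. [2026]. It differs from the original as follows.

- We truncate a likelihood ratio at 3, in the analysis only. The truncated ratio is bounded, so a second-order bound on the logarithm replaces the regret theorem. Its conditional mean controls the distance to $w^*$ itself, with miscalibration entering as a cross term. No surrogate likelihood or surrogate optimum is needed.
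- We compare the gradient iterates with the population optimum $\theta^*$ and use curvature only at the true weights. This removes the empirical minimizers, their sensitivity and path length, dynamic regret, and the lower bound on the estimated weights.
- We treat the sampling error of the feature second moment as one more perturbation. A variance computation then replaces matrix concentration, and every batch size is allowed.

## 3 PROBLEM SETUP AND OVERVIEW

### 3.1 DEFINITIONS AND ASSUMPTIONS

**Notations.** Features lie in $\mathbb R^d$ and labels in $[K]=\{1,\dots,K\}$, with $K\ge2$. The label marginals of $P_{\rm tr}$ and $P_{\rm te}$ are $\pi_{\rm tr}$ and $\pi_{\rm te}$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\oslash$ for coordinatewise division.

**Assumption 3.1** (Label Shift). The distributions $P_{\rm tr}$ and $P_{\rm te}$ share the conditional law of $x$ given $y$. All coordinates of $\pi_{\rm tr}$ and $\pi_{\rm te}$ are positive, and the learner knows $\pi_{\rm tr}$.

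Set
$$
w^*=\pi_{\rm te}\oslash\pi_{\rm tr},\qquad a=\min_k w_k^*,\qquad \tau=\min_k\pi_{{\rm te},k},\qquad W=1/\min_k\pi_{{\rm tr},k}.
$$
For every probability vector $\pi$, the coordinates of $\pi\oslash\pi_{\rm tr}$ are at most $W$.

### 3.2 PROBLEM FORMULATION

The model is multinomial logistic regression with baseline class $K$:
$$
p_\theta(k\mid x)\propto\exp(x^\top\theta^k),\qquad \theta=(\theta^1,\dots,\theta^{K-1}),\qquad \theta^K=0.
$$
It may be misspecified. Let $\ell(\theta;x,y)=-\log p_\theta(y\mid x)$. The target is the unconstrained minimizer
$$
\theta^*=\arg\min_\theta\ \mathbb E_{\rm tr}[w_y^*\,\ell(\theta;x,y)].
$$
As in Jeong et al., it is assumed to be unique and to lie in a known ball $\Theta=\{\theta:\|\theta\|\le S'\}$.

The learner has three independent i.i.d. samples: a calibration set $\mathcal D_{\rm cal}$ of size $n$ from $P_{\rm tr}$, a batch $\mathcal B$ of size $m$ from $P_{\rm tr}$, and an unlabeled stream $x_1,\dots,x_T$ from $P_{\rm te}$. The quantity to be bounded is
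$$
R_T=\frac1T\sum_{t=1}^T\|\hat\theta^{(t)}-\theta^*\|^2 .
$$

## 4 THE ALGORITHM

This section recalls the algorithm MALO of Jeong et al. [2026].

### 4.1 THE BINNED PREDICTOR $f$

A map $h$ assigns each input to one of $B\ge K$ bins, which refine the decision regions of a hard classifier $\hat y$. Both maps are built from separate data, so we regard them as fixed. Let $p_j$ be the training label distribution in bin $j$, and let $\hat p_j$ be its empirical version from $\mathcal D_{\rm cal}$. For an empty bin, any probability vector may be used. Define
$$
f(x)=\hat p_{h(x)},\qquad f_c(x)=p_{h(x)},
$$
$$
\mathcal E(f)^2=\mathbb E_{\rm tr}\|f(x)-f_c(x)\|^2,\qquad \lambda_f=\lambda_{\min}\big(\mathbb E_{\rm tr}[f(x)f(x)^\top]\big).
$$

### 4.2 STAGE 1: UPDATING THE WEIGHTS

Let $\eta_t=\sqrt{\log K/(2Kt)}\le 1/2$ and $\alpha_t=\eta_{t+1}/\eta_t$. In terms of $\hat w^{(t)}=\hat\pi^{(t)}\oslash\pi_{\rm tr}$, Soft-Bayes starts at $\hat w^{(1)}=(1,\dots,1)$ and sets
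$$
\hat w_k^{(t+1)}=\alpha_t\,\hat w_k^{(t)}\big(1+\eta_t(g_{t,k}-1)\big)+1-\alpha_t,
\qquad
g_{t,k}=\frac{f_k(x_t)}{\pi_{{\rm tr},k}\,f(x_t)^\top\hat w^{(t)}}. \tag{1}
$$
Since $\sum_k\hat\pi_k^{(t)}g_{t,k}=1$, each $\hat\pi^{(t)}$ is a probability vector with positive coordinates.

### 4.3 STAGE 2: UPDATING THE MODEL

Starting at $\hat\theta^{(1)}\in\Theta$, the parameters follow
$$
\hat\theta^{(t+1)}=\Pi_\Theta\Big(\hat\theta^{(t)}-\gamma\nabla_\theta\hat{\mathcal L}(\hat\theta^{(t)};\hat w^{(t)})\Big),
\qquad
\hat{\mathcal L}(\theta;w)=\frac1m\sum_{(x,y)\in\mathcal B}w_y\,\ell(\theta;x,y). \tag{2}
$$
Here $\Pi_\Theta$ is the Euclidean projection and $0<\gamma\le 2/(WL_x^2)$, where $L_x$ bounds $\|x\|$. This is the scheme, with the same range of step sizes, that Jeong et al. analyze in their Appendix C.8. Their pseudocode omits the projection, a point we return to in Section 5.3.

## 5 THEORETICAL ANALYSIS

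Section 5.1 bounds the error of the weights. Section 5.2 transfers that bound to the parameters.

### 5.1 STEP I: ERROR OF THE WEIGHTS

**Theorem 5.1** (Weight Error). *Suppose Assumption 3.1 holds, and condition on a calibration set for which $\lambda_f>0$. There is a martingale $(N_t)$ with respect to the stream, with $N_0=0$ and $|N_t-N_{t-1}|\le3$, such that*
$$
\frac1T\sum_{t=1}^T\|\hat w^{(t)}-w^*\|^2
\le\frac{2(A\sqrt T+N_T)}{c\lambda_fT}+\frac{\kappa^2\mathcal E(f)^2}{c^2\lambda_f^2}, \tag{3}
$$
*where $c=a/W^2$, $\kappa=1+\|w^*\|/a$ and $A=\sqrt2(\log W)/\eta_1+18\eta_1/\tau$.* (Proof in Section A.1.)

Because $\|\hat\pi^{(t)}-\pi_{\rm te}\|\le\|\hat w^{(t)}-w^*\|$, applying Azuma–Hoeffding to (3) also gives the label-estimation bound of Jeong et al., their Theorem 5.2. The next assumption serves only to keep $\lambda_f$ away from zero.

**Assumption 5.2** (Regularity and Calibration Size). For $f_0(x)=P_{\rm tr}(\cdot\mid\hat y(x))$, the eigenvalue $\lambda_0=\lambda_{\min}(\mathbb E_{\rm tr}[f_0f_0^\top])$ is positive. For the given $\delta\in(0,1)$, we have $n\ge128B\lambda_0^{-2}\log(2B/\delta)$.

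**Lemma 5.3** (Nondegeneracy). *Under Assumption 5.2, $\lambda_f\ge\lambda_0/2$ with probability at least $1-\delta$.* (Proof in Section A.2.)

### 5.2 STEP II: ERROR OF THE MODEL

**Assumption 5.4** (Features). All features satisfy $\|x\|\le L_x$, and $M=\mathbb E_{\rm tr}[xx^\top]\succeq\lambda_xI$ for some $\lambda_x>0$.

Let $p_{\min}>0$ be the minimum of $p_\theta(k\mid x)$ over $k\in[K]$, $\theta\in\Theta$ and $\|x\|\le L_x$. Put
$$
G=\sqrt2L_x,\qquad \mu=a\,p_{\min}^2\lambda_x,\qquad H=WG/\mu+2S'L_x^2/\lambda_x .
$$

**Lemma 5.5** (From Weights to Parameters). *Under Assumptions 3.1 and 5.4, there is a function $Z$ of the batch alone, with $\mathbb EZ^2\le H^2/m$, such that for any sequence of weights used in (2),*
$$
R_T\le\frac{4S'^2}{\gamma\mu T}+\frac{2G^2}{\mu^2}\cdot\frac1T\sum_{t=1}^T\|\hat w^{(t)}-w^*\|^2+2Z^2. \tag{4}
$$
(Proof in Section B.1.)

Substituting (3) into (4) gives the main theorem.

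**Theorem 5.6** (Adaptation Error; Theorem 5.5 of Jeong et al. [2026]). *Suppose Assumptions 3.1, 5.2 and 5.4 hold, and let $T,m\ge1$. With probability at least $1-2\delta$, we have $\lambda_f\ge\lambda_0/2$ and*
$$
\frac1T\sum_{t=1}^T\mathbb E_{\mathcal B}\|\hat\theta^{(t)}-\theta^*\|^2
\le C\left(\frac1T+\frac{\sqrt{\log(1/\delta)}}{\lambda_f\sqrt T}+\frac{\mathcal E(f)^2}{\lambda_f^2}+\frac1m\right), \tag{5}
$$
*where $C$ depends only on $K,\pi_{\rm tr},\pi_{\rm te},L_x,\lambda_x,S'$ and $\gamma$. Moreover:*

*(i) If the expectation is also taken over the stream, then (5) holds whenever $\lambda_f>0$, with $1$ in place of $\sqrt{\log(1/\delta)}$.*

*(ii) If no expectation is taken, then for any $\delta_{\mathcal B}\in(0,1)$, (5) holds with probability at least $1-2\delta-\delta_{\mathcal B}$, with $(1+\log(1/\delta_{\mathcal B}))/m$ in place of $1/m$.*

(Proof in Section B.2.)

### 5.3 COMPARISON WITH THE ORIGINAL STATEMENT

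The original theorem asserts (5) with $1/\sqrt T$ in place of $1/T$ and with probability $1-2\delta-\delta_{\mathcal B}$. Its proof obtains the term $1/m$ by averaging over the batch, as in (5). Parts (i) and (ii) record what happens when more or less of the randomness is averaged.

Our assumptions are a subset of the original ones. We do not use the bin-mass condition (their Assumption 5.6), the corresponding lower bound on $n$, or the requirement $m\ge 8L_x^2\lambda_x^{-1}\log(d/\delta_{\mathcal B})$.

Jeong et al. also allow $\hat\pi^{(t)}$ to be projected onto a closed convex set containing $\pi_{\rm te}$. Passing the projected estimates to Stage 2 multiplies the weight error by at most $W$. Since Lemma 5.5 accepts arbitrary weights, Theorem 5.6 covers this variant too.

The projection in (2), which both proofs use, cannot be removed under the original hypotheses. Section C gives an example.

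## 6 CONCLUSION

The calibration-aware bound for online label shift adaptation follows from two one-step inequalities, each centered at the true target. In the first, the ratio $\mathcal E(f)^2/\lambda_f^2$ comes from completing a square. In the second, the weight error and the batch error are additive perturbations of a single contraction.

## References

H. Ahmadi and U. V. Shanbhag. On the resolution of misspecified convex optimization and monotone variational inequality problems. arXiv:1408.5532, 2014.

K. Azuma. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19(3):357–367, 1967.

N. Cesa-Bianchi, Y. Mansour, and G. Stoltz. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66:321–352, 2007.

S. Garg, Y. Wu, S. Balakrishnan, and Z. C. Lipton. A unified view of label shift estimation. In *Advances in Neural Information Processing Systems*, volume 33, pages 3290–3300, 2020.

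J. Jeong, B. An, G.-S. Kim, and K. Shin. Calibration-aware online adaptation under label shift. In *Conference on Uncertainty in Artificial Intelligence*, PMLR 337:2480–2516, 2026.

R. Martin and J. K. Ghosh. Stochastic approximation and Newton's estimate of a mixing distribution. *Statistical Science*, 23(3):365–382, 2008.

C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188, 1989.

A. Mokhtari, S. Shahrampour, A. Jadbabaie, and A. Ribeiro. Online optimization in dynamic environments: Improved regret rates for strongly convex problems. In *IEEE Conference on Decision and Control*, pages 7195–7201, 2016.

M. A. Newton. On a nonparametric recursive estimator of the mixing distribution. *Sankhyā, Series A*, 64:306–322, 2002.

L. Orseau, T. Lattimore, and S. Legg. Soft-Bayes: Prod for mixtures of experts with log-loss. In *Algorithmic Learning Theory*, PMLR 76:372–399, 2017.

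M. Saerens, P. Latinne, and C. Decaestecker. Adjusting the outputs of a classifier to new a priori probabilities: A simple procedure. *Neural Computation*, 14(1):21–41, 2002.

M. Schmidt, N. Le Roux, and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. In *Advances in Neural Information Processing Systems*, volume 24, 2011.

S. T. Tokdar, R. Martin, and J. K. Ghosh. Consistency of a recursive estimate of mixing distributions. *The Annals of Statistics*, 37(5A):2502–2522, 2009.

---

# Supplementary Material

We use three standard facts.

- **Variance of a mean.** If $\bar V$ is the mean of $r$ i.i.d. vectors of norm at most $L$, then $\mathbb E\|\bar V-\mathbb E\bar V\|^2\le L^2/r$, because the cross terms vanish. This includes matrices under the Frobenius norm.
- **Azuma–Hoeffding** [Azuma, 1967]. If a martingale starts at $0$ and has increments bounded by $L$ in absolute value, then its value at time $T$ is at most $L\sqrt{2T\log(1/\delta)}$ with probability at least $1-\delta$.
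- **Bounded differences** [McDiarmid, 1989]. Let $U$ be a function of $r$ independent variables, and suppose changing any one of them changes $U$ by at most $L$. Then $U\le\mathbb EU+L\sqrt{r\log(1/\delta)/2}$ with probability at least $1-\delta$.

## A PROOFS FOR SECTION 5.1: ERROR OF THE WEIGHTS

### A.1 PROOF OF THEOREM 5.1

*Proof.* Define the likelihood ratio and its truncation by
$$
r_t=\frac{f(x_t)^\top w^*}{f(x_t)^\top\hat w^{(t)}}=\sum_k\pi_{{\rm te},k}\,g_{t,k},\qquad \rho_t=\min\{r_t,3\}.
$$
We bound the sum of the $\rho_t-1$ from above, and their conditional means from below.

**Step 1: Telescoping a potential.** Let
$$
\Phi_t=\frac1{\eta_t}\sum_k\pi_{{\rm te},k}\log\hat w_k^{(t)},\qquad \tilde g_k=\frac{\rho_t}{r_t}\,g_{t,k}\le g_{t,k}.
$$
Since $\sum_k\pi_{{\rm te},k}\tilde g_k=\rho_t\le3$, we have $0\le\tilde g_k\le3/\tau$. Hence
$$
\sum_k\pi_{{\rm te},k}(\tilde g_k-1)^2\le(3/\tau-2)\rho_t+1\le9/\tau .
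$$
Following Orseau et al. [2017], apply concavity of the logarithm to (1):
$$
\log\hat w_k^{(t+1)}\ge\alpha_t\Big[\log\hat w_k^{(t)}+\log\big(1+\eta_t(\tilde g_k-1)\big)\Big].
$$
Divide by $\eta_{t+1}=\alpha_t\eta_t$ and average over $k\sim\pi_{\rm te}$. Then use $\log(1+u)\ge u-u^2$ for $u\ge-1/2$, as in the analysis of Prod [Cesa-Bianchi et al., 2007]. This gives
$$
\Phi_{t+1}-\Phi_t\ge\rho_t-1-9\eta_t/\tau .
$$
Now $\Phi_1=0$, $\Phi_{T+1}\le\sqrt{2T}(\log W)/\eta_1$ and $\sum_{t\le T}\eta_t\le2\eta_1\sqrt T$. Summing over $t$ yields
$$
\sum_{t=1}^T(\rho_t-1)\le A\sqrt T. \tag{A.1}
$$

**Step 2: Bounding the conditional mean.** Let $\mathbb E_t$ denote expectation given $x_1,\dots,x_{t-1}$. Put $\Delta_t=w^*-\hat w^{(t)}$ and $D(x)=f(x)^\top\Delta_t$. At $x=x_t$,
$$
r_t-1=\frac{D}{f^\top w^*}+\frac{D^2}{(f^\top w^*)(f^\top\hat w^{(t)})}\ \ge\ \frac{D}{f^\top w^*}+\frac{D^2}{W^2}. \tag{A.2}
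$$
Each of the last two terms is at most $1$. Therefore the same lower bound holds for $\rho_t-1=\min\{r_t-1,2\}$.

By label shift, every function $\varphi$ of the bin satisfies
$$
\mathbb E_{\rm te}[\varphi]=\mathbb E_{\rm tr}[w_y^*\varphi]=\mathbb E_{\rm tr}[(f_c^\top w^*)\varphi].
$$
For the quadratic term in (A.2), this gives $\mathbb E_{\rm te}D^2\ge a\lambda_f\|\Delta_t\|^2$.

For the linear term, write $\varepsilon=f_c-f$. Since $\mathbb E_{\rm tr}[f_c^\top\Delta_t]=\pi_{\rm tr}^\top\Delta_t=0$, we have $\mathbb E_{\rm tr}D=-\mathbb E_{\rm tr}[\varepsilon^\top\Delta_t]$. Thus
$$
\mathbb E_{\rm te}\frac{D}{f^\top w^*}
=\mathbb E_{\rm tr}\Big[D+\frac{\varepsilon^\top w^*}{f^\top w^*}D\Big]
=\mathbb E_{\rm tr}\Big[-\varepsilon^\top\Delta_t+\frac{\varepsilon^\top w^*}{f^\top w^*}D\Big]
\ge-\kappa\,\mathcal E(f)\|\Delta_t\|,
$$
where we used $|D|\le\|\Delta_t\|$, $f^\top w^*\ge a$ and $\mathbb E_{\rm tr}\|\varepsilon\|\le\mathcal E(f)$. Adding the two terms and completing the square,
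$$
\mathbb E_t\rho_t-1\ \ge\ c\lambda_f\|\Delta_t\|^2-\kappa\,\mathcal E(f)\|\Delta_t\|
\ \ge\ \frac{c\lambda_f}2\|\Delta_t\|^2-\frac{\kappa^2\mathcal E(f)^2}{2c\lambda_f}. \tag{A.3}
$$

**Step 3: Summing.** Set $N_T=\sum_{t\le T}(\mathbb E_t\rho_t-\rho_t)$. This is a martingale, and its increments are bounded by $3$ because $0\le\rho_t\le3$. By (A.1), the left sides of (A.3) sum to at most $A\sqrt T+N_T$. Rearranging gives (3). $\square$

### A.2 PROOF OF LEMMA 5.3

*Proof.* Let $v$ be a unit vector. The bins refine the regions of $\hat y$, so conditional Jensen gives $\mathbb E_{\rm tr}(v^\top f_c)^2\ge\mathbb E_{\rm tr}(v^\top f_0)^2\ge\lambda_0$. Also $|(v^\top f)^2-(v^\top f_c)^2|\le2\|f-f_c\|$. Hence
$$
\lambda_f\ge\lambda_0-2\,\mathbb E_{\rm tr}\|f-f_c\|.
$$
Let $P_j$ and $\hat P_j$ be the true and empirical masses of bin $j$. Let $J$ and $\hat J$ be the true and empirical joint tables of bin and label, with rows $J_j=P_jp_j$ and $\hat J_j=\hat P_j\hat p_j$. Then
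$$
P_j(\hat p_j-p_j)=(\hat J_j-J_j)-(\hat P_j-P_j)\hat p_j .
$$
Taking norms, summing over $j$ and applying Cauchy–Schwarz,
$$
\mathbb E_{\rm tr}\|f-f_c\|\le\sqrt B\,U,\qquad U=\|\hat J-J\|_F+\|\hat P-P\| .
$$
Both $\hat J$ and $\hat P$ are means of $n$ i.i.d. one-hot arrays. So $\mathbb EU\le2/\sqrt n$, and changing one sample changes $U$ by at most $2\sqrt2/n$. By bounded differences, with probability at least $1-\delta$,
$$
2\sqrt B\,U\le4\sqrt{B/n}\,\big(1+\sqrt{\log(1/\delta)}\big)\le\sqrt{32B\log(2B/\delta)/n}\le\lambda_0/2 .
$$
The middle inequality uses $\log(2B)\ge1$. $\square$

## B PROOFS FOR SECTION 5.2: ERROR OF THE MODEL

### B.1 PROOF OF LEMMA 5.5

*Proof.* Let $F(\theta)=\hat{\mathcal L}(\theta;w^*)$ and $\hat M=m^{-1}\sum_{(x,y)\in\mathcal B}xx^\top$. Define
$$
\zeta=\|\hat M-M\|_F/\lambda_x,\qquad Z=\|\nabla F(\theta^*)\|/\mu+2S'\zeta .
$$
The $k$-th block of $\nabla\ell$ is $(p_\theta(k\mid x)-\mathbf 1\{y=k\})x$, so $\|\nabla\ell\|\le G$. Optimality of $\theta^*$ gives $\mathbb E\nabla F(\theta^*)=0$, and $\mathbb E\hat M=M$. The variance bound and Minkowski's inequality then give $\mathbb EZ^2\le H^2/m$.

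**Step 1: Curvature at the true weights.** Fix $\theta\in\Theta$ and a direction $v=(v^1,\dots,v^{K-1})$. Write $s_k=p_\theta(k\mid x)$, $z_k=x^\top v^k$ for $k<K$, and $z_K=0$. Differentiating twice gives
$$
v^\top\nabla^2\ell\,v=\operatorname{Var}_{k\sim s}(z_k)=\sum_{j<k}s_js_k(z_j-z_k)^2 .
$$
The terms with $k=K$ sum to at least $p_{\min}^2\|z\|^2$. The variance is at most $(\max_kz_k-\min_kz_k)^2/4\le\|z\|^2/2$. Averaging over the batch with weights in $[a,W]$, we get $\mu(1-\zeta)I\preceq\nabla^2F\preceq\frac12WL_x^2I$. By the choice of $\gamma$,
$$
0\preceq I-\gamma\nabla^2F\preceq(1-\gamma\mu+\gamma\mu\zeta)I\qquad\text{on }\Theta .
$$
Hence $\theta\mapsto\theta-\gamma\nabla F(\theta)$ is $(1-\gamma\mu+\gamma\mu\zeta)$-Lipschitz on the convex set $\Theta$. Note also that $\gamma\mu\le1/2$, since $a\le W$, $p_{\min}\le1/2$ and $\lambda_x\le L_x^2$.

**Step 2: A perturbed contraction.** Let $e_t=\|\hat\theta^{(t)}-\theta^*\|\le2S'$ and $\Delta_t=w^*-\hat w^{(t)}$. The gradient in (2) differs from $\nabla F(\hat\theta^{(t)})$ by at most $G\|\Delta_t\|$. Projection does not increase the distance to $\theta^*\in\Theta$. Therefore
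$$
\begin{aligned}
e_{t+1}&\le(1-\gamma\mu+\gamma\mu\zeta)e_t+\gamma\|\nabla F(\theta^*)\|+\gamma G\|\Delta_t\|\\
&\le(1-\gamma\mu)e_t+\gamma\mu\big(Z+G\|\Delta_t\|/\mu\big).
\end{aligned}
$$
The last line is a convex combination, so convexity of the square gives
$$
e_{t+1}^2\le(1-\gamma\mu)e_t^2+2\gamma\mu\big(Z^2+G^2\|\Delta_t\|^2/\mu^2\big).
$$
Summing over $t\le T$ and dividing by $\gamma\mu T$ proves (4). $\square$

### B.2 PROOF OF THEOREM 5.6

*Proof.* Whenever $\lambda_f>0$, (3) and (4) give the pathwise bound
$$
R_T\le\frac{4S'^2}{\gamma\mu T}
+\frac{4G^2}{c\mu^2}\cdot\frac{A\sqrt T+N_T}{\lambda_fT}
+\frac{2G^2\kappa^2}{c^2\mu^2}\cdot\frac{\mathcal E(f)^2}{\lambda_f^2}
+2Z^2. \tag{B.1}
$$
On the right side, only $Z$ depends on the batch. Part (i) follows from $\mathbb EN_T=0$ and $\mathbb EZ^2\le H^2/m$.

The other claims are vacuous unless $\delta<1/2$, in which case $\log(1/\delta)\ge\log2$. By Lemma 5.3 and Azuma–Hoeffding, with probability at least $1-2\delta$,
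$$
\lambda_f\ge\lambda_0/2\qquad\text{and}\qquad N_T\le3\sqrt{2T\log(1/\delta)} .
$$
On this event, averaging (B.1) over the batch gives (5).

For (ii), changing one batch point changes $Z$ by at most $2H/m$. Bounded differences gives $Z\le H\big(1+\sqrt{2\log(1/\delta_{\mathcal B})}\big)/\sqrt m$ with probability at least $1-\delta_{\mathcal B}$. Substituting this into (B.1) completes the proof. $\square$

## C WHY THE PROJECTION IS NEEDED

This example is not used in the proofs above. Take $K=2$, $d=1$ and $P_{\rm te}=P_{\rm tr}$. Let $x$ be uniform on $\{-1,1\}$, with one bin for each value. Set $\hat y(1)=1$ and $\hat y(-1)=2$, and let $y=\hat y(x)$ with probability $0.99$ given $x$. Then $L_x=\lambda_x=1$ and $\theta^*=\log99$. Choose $\hat\theta^{(1)}=\theta^*$, $\delta=\delta_{\mathcal B}=0.1$, $m=20$ and $n$ large. All hypotheses of the original theorem hold.

With probability $0.99^{20}(1-2^{-19})>0.8$, the batch contains both labels and all its points satisfy $y=\hat y(x)$. On this event,
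$$
\hat{\mathcal L}(\theta;\hat w^{(t)})=\bar w_t\log(1+e^{-\theta}),
$$
where the mean batch weight satisfies $\bar w_t\ge(\hat w_1^{(t)}+\hat w_2^{(t)})/20=1/10$. Without the projection, the iterates obey
$$
\hat\theta^{(t+1)}\ge\hat\theta^{(t)}+\frac{\gamma}{10\,(1+e^{\hat\theta^{(t)}})},
\qquad\text{and hence}\qquad
e^{\hat\theta^{(t+1)}}\ge e^{\hat\theta^{(t)}}+\frac{\gamma}{20}.
$$
So $R_T\to\infty$ on this event, uniformly over streams and calibration sets. The right side of (5), however, stays bounded on the event $\lambda_f\ge\lambda_0/2$, which has probability at least $0.9$.
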